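\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\cut}{cut}

\title{\textbf{Selling Information about Many States\\ to a Competitor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm sells information to a privately informed rival and loses a fraction \(\tau<1\) of what the rival gains from it. \citet{falconer} solve this problem for two states and two actions. We allow \(n\) states and any continuous belief density that is positive inside the simplex. Suppose first that the seller observes the state and the buyer must match it. Under a regularity condition, some optimal menu sells only experiments that tell two states apart without error. For \(n=2\), this is the known posted price for full information. For \(n\geq3\), such a posted price earns a vanishing share of optimal profit as \(\tau\uparrow1\). In this limit, the best profit from \(k\) products is given by a maximum \(2^k\)-cut of a weighted graph on the states, and \(\lceil\log_2n\rceil\) products are necessary and sufficient for asymptotic optimality. These products can be chosen without knowing the density and all priced at \(\tau/2\). For noisy, finite-valued seller data and payoffs without hedging actions, we determine the limit of optimal profit divided by \((1-\tau)^2\). A finite menu attains it by pricing each experiment at its largest possible competitive cost.
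\end{abstract}

\section{Introduction}
\label{sec:introduction}

A firm that buys data from a competitor usually has more than two options to choose between. A merchant may have to decide which of many product lines will be in demand, and the platform that knows the answer may sell the same lines itself. One merchant hesitates between the first line and the second, another between the third and the fifth. The platform does not know which merchant it faces, and it loses business whenever the merchant chooses well. We ask what information it should offer, at what prices, and in how many versions.

Our starting point is \citet{falconer}, who add a competitive loss to the information-selling model of \citet{bbs}. The seller posts a menu of statistical experiments, the buyer's type is its belief about the state, and each unit of value delivered to the buyer costs the seller \(\tau\). Withholding is optimal once \(\tau\geq1\). With two states, two actions, and a continuum of types, they characterize the optimal menu. It sells full information at a single price when the type distribution is regular (their Proposition~12), and every smooth positive density is regular for \(\tau\) near one (their Corollary~17). Their analysis relies on types being ordered on a line. They list more states, more actions, and noisy seller data as open extensions.

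Less is known about many states, even without competition. \citet{bcvz} show that with three states and a buyer who must match the state, full information alone is optimal for uniform beliefs, while no bound on menu size holds across all distributions. \citet{cv} compute optimal menus for finitely many types. \citet{ksy} give conditions under which a posted price for full information is optimal when both beliefs and payoffs are private, and \citet{hzz} do so for a buyer who contracts before observing its own signal. A cost proportional to the value of information arises in \citet{ks}, where buyers share a belief and differ in their stakes. Competition among buyers is studied by \citet{bdhn}. We keep the payoff structure of \citet{falconer} and let beliefs range over a simplex of any dimension. Their density is continuous and positive in the interior, with no symmetry or parametric form imposed.

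Our first result is exact. It concerns the \emph{matching model}, in which the seller observes one of \(n\) states and the buyer earns one for choosing the corresponding action. We extend the regularity condition of \citet{falconer} to \(n\) states and show that, under it, the seller needs only experiments that distinguish some pair of states without error. With two states the only such experiment is full information, so their posted-price result is the case \(n=2\). Every density with a Lipschitz logarithm is regular for \(\tau\) near one.

Our second result solves the seller's problem to order \((1-\tau)^2\) as \(\tau\uparrow1\), without regularity. It allows noisy seller data with finitely many values, and any finite payoff matrix that satisfies a no-hedging condition. The coefficient of \((1-\tau)^2\) in optimal profit has an explicit formula. It is attained by a finite menu that charges for each experiment the largest competitive cost it can cause, and this menu does not depend on the distribution of beliefs.

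Our third result gives the limiting value of every menu size in the matching model. Weight each pair of states by the density of buyers who are torn between them. As \(\tau\uparrow1\), the share of optimal profit attainable with \(k\) products converges to the largest share of this weight that can be cut by dividing the states into \(2^k\) groups. Hence \(\lceil\log_2n\rceil\) products are necessary and sufficient for asymptotic optimality. Each costs \(\tau/2\), reveals the state half of the time, and otherwise reveals one binary digit of it. If the log density is \(\Lambda\)-Lipschitz, this menu earns at least a share \(1-90(n+\Lambda)(1-\tau)\) of the optimum. In contrast, the share earned by full information alone tends to zero whenever \(n\geq3\).

Methodologically, we work with the buyer's convex indirect utility \citep{rochet} and integrate along rays, as in \citet{armstrong}. The proof of the first result adapts the concentration argument of \citet{bbs}. Its conclusion resembles that of \citet{pavlov}, who shows that regularity pushes allocations to the boundary of the feasible set in linear monopoly problems. That \(\lceil\log_2n\rceil\) bipartite graphs are needed to cover a complete graph on \(n\) vertices is classical \citep{hhm}. What we must show is that an arbitrary experiment, at an arbitrary price, does no better in the limit than a random bipartition of the states.

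Section~\ref{sec:environment} sets out the model and Section~\ref{sec:design} the seller's problem. Sections~\ref{sec:regular}, \ref{sec:intense}, and~\ref{sec:size} present the three results, and Section~\ref{sec:conclusion} discusses their limits. Longer proofs are in the appendix.

\section{Environment}
\label{sec:environment}

\paragraph{Information structure}
The state lies in \([n]=\{1,\dots,n\}\), where \(n\geq2\), and the firms have a common prior. The buyer observes a private signal. Its type is the resulting posterior \(\theta\), an element of the simplex \(\Theta\) with vertices \(e_1,\dots,e_n\). Types have distribution \(F\), with density \(f\) relative to Lebesgue measure in any \(n-1\) coordinates. Throughout, \(f\) is continuous on \(\Theta\) and positive in its interior. The seller's data are a signal with finitely many values, independent of the buyer's signal given the state. We write \(\one=(1,\dots,1)\) and \(\|\theta-\theta'\|=\frac12\sum_i|\theta_i-\theta'_i|\).

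\paragraph{Reduced-form competition}
The buyer has finitely many actions. Action \(a\) has state-contingent payoffs \(u_a\in[0,1]^n\), so an uninformed choice yields \(\bar u(\theta)=\max_a u_a\cdot\theta\). The seller loses \(\tau\) times the buyer's payoff. We take \(0\leq\tau<1\) and write
\[
  \delta=1-\tau .
\]
In the \emph{matching model}, the actions are the states, \(u_a=e_a\), and the seller's data reveal the state. Its case \(n=2\) is the model of \citet{falconer}. More generally, we maintain the following condition.

\begin{assumption}[No hedging]
\label{ass:hedging}
There are at least two actions, each state has a unique best action, and each action is best in some state. An action is optimal at a belief \(\theta\) only if it is best in some state \(i\) with \(\theta_i>0\).
\end{assumption}

This covers matching with arbitrary positive state-dependent rewards. It also covers every problem with two undominated actions that tie in no state, whatever the number of states.

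\paragraph{Timing}
The seller commits to a menu before any signal is realized. The buyer learns its type, buys at most one item at a noncontingent price, observes the resulting signal, and acts. Both firms are risk neutral.

\section{Mechanism Design}
\label{sec:design}

This section states the seller's problem and bounds the profit it can earn along a line segment of types.

\paragraph{Value of experiments}
An experiment \(E\) is a garbling of the seller's data with finitely many signals. If its likelihoods are \(\sigma(s\mid i)\), its value to type \(\theta\) is
\[
  V(E,\theta)=\sum_s\max_a\sum_i\theta_i\sigma(s\mid i)u_a(i)-\bar u(\theta).
\]
An \emph{item} is a pair \((E,t)\) with \(t\geq0\). The outside option is an uninformative experiment at price zero.

\paragraph{Direct menus}
A direct menu \(\M\) measurably assigns an item \((E_\theta,t(\theta))\) to each type, leaving the rent \(U(\theta)=V(E_\theta,\theta)-t(\theta)\). It is feasible if
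\[
  U(\theta)\geq0
  \quad\text{and}\quad
  U(\theta)\geq V(E_{\hat\theta},\theta)-t(\hat\theta)
  \qquad\text{for all }\theta,\hat\theta\in\Theta .
\]
Since \(V\) optimizes over actions, these constraints include joint deviations in report and action. Profit relative to withholding is
\[
  \Pi(\M;\tau)=\E\bigl[t(\theta)-\tau V(E_\theta,\theta)\bigr]
  =\E\bigl[\delta t(\theta)-\tau U(\theta)\bigr],
\]
and \(\Pi^\star(\tau)\) is its supremum over feasible menus. We identify a finite list of items with the direct menu in which each type takes a favorite item or the outside option.

\paragraph{Net payoff vectors}
Fix an item \((E,t)\) and a decision rule mapping signals to actions. If the rule has expected payoff \(q_i\) in state \(i\), we call \(z=q-t\one\) a \emph{net payoff vector} of the item. In a feasible menu, the vector \(z\) used by type \(\theta\) satisfies
\begin{align}
  z\cdot\theta'&\leq\bar u(\theta')+U(\theta')
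  &&\text{for all }\theta'\text{, with equality at }\theta'=\theta,
  \label{eq:support}\\
  t(\theta)&\leq\bar u(e_i)-z_i&&\text{for all }i .
  \label{eq:price}
\end{align}
Thus \(\bar u+U\) is convex. Both it and \(\bar u\) are \(1\)-Lipschitz, so \(U\) is \(2\)-Lipschitz. Also \(t\leq1\) and \(U(e_i)=0\). Pooling signals that lead to the same action preserves \(z\) and weakly lowers the value of the experiment to every type. Pooled items, with one signal per action and a price in \([0,1]\), form a compact set.

\begin{lemma}[Existence]
\label{lem:existence}
An optimal menu exists for every \(\tau\in[0,1)\).
\end{lemma}

A type can be charged only to the extent that its rent falls as it becomes more confident in its default action.

\begin{lemma}[Prices along a ray]
\label{lem:ray}
Fix a feasible menu. Suppose action \(a\) is optimal at belief \(y\) and best in state \(i\). Let \(\theta_s=(1-s)y+se_i\) and \(v(s)=U(\theta_s)\). For almost every \(s\in(0,1)\),
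\begin{equation}
  t(\theta_s)\leq-v(s)-(1-s)v'(s)\leq-v'(s)\leq U(y)/s .
  \label{eq:ray-price}
\end{equation}
If \(\tau>0\) and \(t(\theta_s)\leq c\) almost everywhere on an interval \(J\subseteq[0,1]\), then
\begin{equation}
  \int_J\bigl(\delta t(\theta_s)-\tau v(s)\bigr)^+ds\leq\frac{c\,\delta^2}{2\tau}.
  \label{eq:ray-profit}
\end{equation}
\end{lemma}

\begin{proof}
Since \(\bar u\) is linear on the ray, \(v\) is convex. It is nonnegative with \(v(1)=0\), hence nonincreasing. If \(v\) is differentiable at \(s\) and \(\theta_s\) uses \(z\), then by \eqref{eq:support} the tangent to \(v\) at \(s\) is \(r\mapsto(z-u_a)\cdot\theta_r\). At \(r=1\) this gives \(z_i-\bar u(e_i)=v(s)+(1-s)v'(s)\). Now \eqref{eq:price} and convexity yield \eqref{eq:ray-price}. For \(c>0\), almost everywhere on \(J\),
\[
  (\delta t-\tau v)^+\leq t\,(\delta-\tau v/c)^+\leq-v'\,(\delta-\tau v/c)^+ .
\]
The integral of the last expression is at most \(\int_0^\infty(\delta-\tau r/c)^+dr=c\delta^2/(2\tau)\). The case \(c=0\) is immediate.
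\end{proof}

\section{Regular distributions}
\label{sec:regular}

This section concerns the matching model at a fixed \(\tau\).

\paragraph{Regularity}
For a state \(i\) and a belief \(y\) with \(y_i=0\), define for \(r\in[0,1]\)
\[
  \rho_{i,y}(r)=r^{n-2}f\bigl((1-r)e_i+ry\bigr),
  \qquad
  \Phi_{i,y}(r)=\int_0^r\rho_{i,y}(s)\,ds+\delta r\rho_{i,y}(r).
\]
We call \(F\) \emph{regular at \(\tau\)} if \(\Phi_{i,y}\) is strictly increasing for every \(i\) and almost every \(y\) in the face opposite \(e_i\). When \(n=2\), identify a type with the probability \(p\) of the second state. The two functions are then \(\Phi_-(r)\) and \(1-\Phi_+(1-r)\), where
\[
  \Phi_-(p)=F(p)+\delta pf(p),\qquad \Phi_+(p)=F(p)-\delta(1-p)f(p)
\]
are the virtual values of \citet{falconer}. The definition therefore reduces to theirs.

\paragraph{Two-sided experiments}
An experiment is \emph{two-sided} if there are two states in which it sends disjoint sets of signals. Equivalently, some decision rule is correct with probability one in two states.

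\begin{proposition}[Optimal menus under regularity]
\label{prop:regular}
In the matching model, suppose \(F\) is regular at \(\tau\in[0,1)\). There is an optimal menu in which every item other than the outside option is two-sided. Every optimal menu has the same rents, and almost everywhere the same payments, as an optimal menu of this form.
\end{proposition}

For \(n=2\), two-sided experiments are fully informative, so the menu is a posted price \(c\). The derivative of profit in \(c\) is \(\Phi_+(1-c)-\Phi_-(c)\), and we recover Proposition~12 of \citet{falconer}, including uniqueness. Their Corollary~17 extends as follows.

\begin{corollary}[Competition restores regularity]
\label{cor:regular}
In the matching model, suppose \(\log f\) is \(\Lambda\)-Lipschitz on \(\Theta\). Then \(F\) is regular at \(\tau\) whenever \((1-\tau)(\Lambda-n+1)<1\).
\end{corollary}

\begin{proof}
Since \(\|y-e_i\|=1\), we have \(\Phi_{i,y}'\geq[1+\delta(n-1-\Lambda)]\rho_{i,y}>0\) almost everywhere, and \(\Phi_{i,y}\) is Lipschitz.
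\end{proof}

\section{Intense competition}
\label{sec:intense}

We now drop regularity, allow any payoffs and data as in Section~\ref{sec:environment}, and let \(\tau\uparrow1\). Rents must then vanish. By Lemma~\ref{lem:ray}, substantial prices can be charged only to buyers who are nearly indifferent between actions.

\paragraph{Walls}
Let \(\Theta_a\) be the polytope of beliefs at which \(a\) is optimal. We call \(\Gamma_{ab}=\Theta_a\cap\Theta_b\) a \emph{wall} if it has dimension \(n-2\). Let \(x=(u_b-u_a)\cdot\theta\), and normalize Lebesgue measure \(dy\) on the wall by \(d\theta=dx\,dy\). For \(n=2\) it is a point mass. The weight of the wall is
\[
  w_{ab}=\int_{\Gamma_{ab}}f(y)\,dy .
\]

\paragraph{Rent-free prices}
Let \(\overline V(E)=\max_\theta V(E,\theta)\). An item \((E,t)\) is \emph{rent-free} if \(t\geq\overline V(E)\). For a wall \(\Gamma_{ab}\) and \(\lambda\in[0,1]\), let \(T_{ab}(\lambda)\) be the highest price of a rent-free item with net payoff vector \(u_a+\lambda(u_b-u_a)\). Every type on the wall is just willing to buy such an item. The function \(T_{ab}\) is the value of a finite linear program and involves neither \(F\) nor \(\tau\).

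\begin{lemma}[Walls and their prices]
\label{lem:walls}
Let \(y\) lie in the relative interior of a wall \(\Gamma_{ab}\). Then \(y\) is interior to \(\Theta\), so \(w_{ab}>0\), and only \(a\) and \(b\) are optimal at \(y\). If a rent-free item \((E,t)\) has a net payoff vector \(z\) with \(z\cdot y=\bar u(y)\), then
\[
  z=u_a+\lambda(u_b-u_a)\quad\text{and}\quad t\leq T_{ab}(\lambda)
  \qquad\text{for some }\lambda\in[0,1].
\]
The function \(T_{ab}\) is concave and piecewise linear, and \(T_{ab}(0)=T_{ab}(1)=0\).
\end{lemma}

For every wall and every kink \(\lambda\) of \(T_{ab}\), select an experiment that attains \(T_{ab}(\lambda)\). The \emph{cost-based menu} \(\M^{\mathrm c}_\tau\) offers each of these finitely many experiments at the price \(\tau\overline V(E)\), its largest competitive cost across types. The seller thus makes no expected loss on any type.

\begin{proposition}[Optimal profit under intense competition]
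\label{prop:intense}
Suppose Assumption~\ref{ass:hedging} holds, the seller's data take finitely many values, and \(f\) is continuous on \(\Theta\) and positive in its interior. Then
\[
  \lim_{\tau\uparrow1}\frac{\Pi^\star(\tau)}{(1-\tau)^2}
  =\lim_{\tau\uparrow1}\frac{\Pi(\M^{\mathrm c}_\tau;\tau)}{(1-\tau)^2}
  =\frac12\sum_{\Gamma_{ab}}w_{ab}\int_0^1T_{ab}'(\lambda)^2\,d\lambda ,
\]
where each wall is counted once. If some \(T_{ab}\) is not identically zero, the cost-based menu therefore earns a share of optimal profit that tends to one.
\end{proposition}

The distribution determines how much the seller earns but, to this order, has no bearing on what it should offer. The revenue gained and the rent conceded at a point of a wall both arise within distance of order \(\delta\) of that point, so they carry the same density.

\paragraph{Example}
Take two states and matching payoffs, and let the seller's data equal the state with probability \(\alpha>1/2\). The attainable vectors \(q\) form the parallelogram with vertices \((1,0)\), \((\alpha,\alpha)\), \((0,1)\), and \((1-\alpha,1-\alpha)\). Hence \(T(\lambda)=(2\alpha-1)\min\{\lambda,1-\lambda\}\). The wall has weight \(f(1/2)/2\), and the limit is \((2\alpha-1)^2f(1/2)/4\). For \(\alpha=1\) and uniform types, this agrees with the exact profit \((1-\tau)^2/[4(2-\tau)]\) found by \citet{falconer}.

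\paragraph{Split experiments}
Return to the matching model. For a nonempty proper subset \(A\subset[n]\), the \emph{split experiment} \(E_A\) reveals the state with probability one half and otherwise reveals only whether the state lies in \(A\). Its value is
\begin{equation}
  V(E_A,\theta)=\frac12-\frac12\Bigl|\max_{i\in A}\theta_i-\max_{j\notin A}\theta_j\Bigr| .
  \label{eq:split}
\end{equation}
We say that \(A\) \emph{splits} a pair of states if it contains exactly one of them. At price \(1/2\), the experiment \(E_A\) is rent-free and has net payoff vector \((e_i+e_j)/2\) for every pair that \(A\) splits. With \eqref{eq:price} and concavity, this gives \(T_{ij}(\lambda)=\min\{\lambda,1-\lambda\}\). Every pair of states has a wall, so
\begin{equation}
  \lim_{\tau\uparrow1}\frac{\Pi^\star(\tau)}{(1-\tau)^2}=\frac w2,
  \qquad w=\sum_{i<j}w_{ij}.
  \label{eq:matching}
\end{equation}

A split experiment attains its highest value on entire walls. Full information attains its highest value only at the uniform belief, and so reaches far fewer buyers when rents are small.

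\begin{corollary}[Failure of the posted price]
\label{cor:full}
In the matching model, the best profit from selling only full information is \(O((1-\tau)^n)\) as \(\tau\uparrow1\). For \(n\geq3\), its share of optimal profit tends to zero.
\end{corollary}

For three states and uniform beliefs, that share is one at \(\tau=0\) \citep[Theorem~7]{bcvz}. Competition, which favors the posted price with two states, here has the opposite effect.

\section{Menu size}
\label{sec:size}

We remain in the matching model. Let \(\Pi_k(\tau)\) be the supremum of profit over feasible menus with at most \(k\) distinct items besides the outside option. No bound is placed on the number of signals. For a partition of \([n]\), add up \(w_{ij}\) over the pairs that lie in different blocks, and let \(\cut(r)\) be the maximum of this sum over partitions with at most \(r\) blocks.

\begin{proposition}[Value of \(k\) products]
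\label{prop:size}
In the matching model, with \(f\) continuous on \(\Theta\) and positive in its interior, for every \(k\geq1\),
\[
  \lim_{\tau\uparrow1}\frac{\Pi_k(\tau)}{(1-\tau)^2}=\frac12\cut(2^k).
\]
The limit is attained by at most \(k\) split experiments, each priced at \(\tau/2\).
\end{proposition}

The upper bound rests on a trade-off between price and coverage. A cheap experiment can serve many walls without conceding rent, but it earns little on each. Lemma~\ref{lem:cut} in the appendix shows that a rent-free item with price \(t\) induces a random set of states that splits every pair it serves with probability at least \(2t\). Replacing the item by the corresponding split experiment loses nothing on average in the limit.

\paragraph{The digit menu}
Write the numbers \(i-1\), for \(i\in[n]\), in binary. For each of the \(\lceil\log_2n\rceil\) positions, let \(A\) be the set of states with digit one in that position, and offer \(E_A\) at price \(\tau/2\). Call this the \emph{digit menu} \(\M^{\mathrm d}_\tau\). Every pair of states is split by some digit. Let \(g(\theta)\) be the gap between the two largest coordinates of \(\theta\). By \eqref{eq:split}, a buyer purchases when \(g(\theta)\leq\delta\), choosing a digit on which its two most likely states differ, and
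\begin{equation}
  \Pi(\M^{\mathrm d}_\tau;\tau)=\frac\tau2\int_{\{g\leq\delta\}}g\,dF .
  \label{eq:digit}
\end{equation}

\begin{corollary}[Logarithmic menus]
\label{cor:log}
In the matching model, as \(\tau\uparrow1\), the digit menu earns a share of optimal profit that tends to one. With fewer than \(\lceil\log_2n\rceil\) products, the best limiting share is strictly below one. With \(k\) products it is at least \(1-2^{-k}\), and no larger bound holds for all \(n\).
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:matching} and \eqref{eq:digit}, since \(g\) has density \(2w\) at zero. The best limiting share with \(k\) products is \(\cut(2^k)/w\). All weights are positive, so it is below one when \(2^k<n\). Assigning states to blocks independently and uniformly shows that it is at least \(1-2^{-k}\). For uniform beliefs the weights are equal, and the share is at most \((1-2^{-k})n/(n-1)\).
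\end{proof}

\paragraph{Away from the limit}
For densities with a Lipschitz logarithm, the loss from the digit menu has an explicit bound.

\begin{proposition}[Rate of convergence]
\label{prop:rate}
Consider the matching model.
\begin{enumerate}
\item[(i)] If \(\log f\) is \(\Lambda\)-Lipschitz on \(\Theta\), then for every \(\tau\in[0,1)\),
\[
  \Pi(\M^{\mathrm d}_\tau;\tau)\geq\bigl[1-90(n+\Lambda)(1-\tau)\bigr]\Pi^\star(\tau).
\]
\item[(ii)] If \(n\geq3\), there is \(c>0\), depending on \(n\) and \(f\), such that \(\Pi(\M^{\mathrm d}_\tau;\tau)\leq[1-c(1-\tau)]\Pi^\star(\tau)\) for all \(\tau\) sufficiently close to one.
\end{enumerate}
\end{proposition}

For \(n\geq3\), the order \(1-\tau\) in (i) thus cannot be improved. The loss in (ii) comes from buyers who are torn among three states.

\section{Conclusions}
\label{sec:conclusion}

The posted price that is optimal with two states has two features that extend to the matching model with many states. Under regularity, the seller needs only products that tell some pair of states apart without error. Under intense competition, a single price is asymptotically sufficient. What does not extend is the role of full information, which gives way to \(\lceil\log_2n\rceil\) partially informative products. For noisy finite data and other payoffs without hedging, pricing each product at its largest competitive cost is optimal up to \(o((1-\tau)^2)\).

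For \(n\geq3\) and fixed \(\tau\), we obtain a structural restriction and an approximation guarantee, not a closed-form optimal menu. In particular, we give no multidimensional counterpart to the ironing construction of \citet{falconer}. The cut formula is specific to the matching model. Finally, Assumption~\ref{ass:hedging} excludes safe actions, which are optimal at some beliefs but in no state. With such an action, information can have its highest value on an open set of types, and profit can then be of order \(1-\tau\). Classifying the possible orders for arbitrary payoff matrices is left open.

\appendix
\section{Proofs}

Let \(\K\) be a compact set of items on a fixed finite signal set, containing the outside option. We write \(\M(\K)\) for the feasible menu that gives each type the most expensive of its favorite items in \(\K\), with remaining ties broken lexicographically.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:existence}}]
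Take a maximizing sequence of menus with pooled items, payments \(t_m\), and rents \(U_m\). By the Arzel\`a--Ascoli theorem, we may assume that \(U_m\to U\) uniformly. Let \(\K\) consist of the pooled items with \(V(E,\cdot)-t\leq U\). For each \(\theta\), a subsequence of the items assigned to \(\theta\) converges to an element of \(\K\) that has price \(\limsup_mt_m(\theta)\) and gives \(\theta\) the rent \(U(\theta)\). Thus \(\M(\K)\) has rents \(U\) and payments at least \(\limsup_mt_m\). It is optimal by Fatou's lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:regular}}]
Let \(\M\) be optimal, with payments \(t\) and rents \(U\). Call an item \((E,p)\) \emph{harmless} if \(V(E,\cdot)-p\leq U\), and let \(Z\) be the set of net payoff vectors of harmless items. Publicly randomizing between two experiments at the average price shows that \(Z\) is convex.

\emph{Step 1: upgrading an item.}
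Take a harmless item \((E,p)\), a rule with net payoff vector \(z=q-p\one\), and a number \(c\leq1-p\). Put \(\varepsilon=1-p-c\). In each state \(i\), move probability \(\min\{\varepsilon,1-q_i\}\) from signals at which the rule errs to a new signal sent only in state \(i\). Raise the price by \(\varepsilon\), to \(1-c\). The value rises by at most \(\varepsilon\) for every type, so the new item is harmless. It has the net payoff vector \(z\wedge c=(\min\{z_i,c\})_i\). It is two-sided if \(E\) is. It is also two-sided if two coordinates of \(z\) are at least \(c\), because the new rule never errs in those states.

\emph{Step 2: the new menu.}
Let \(\K\) consist of the outside option and the harmless two-sided items with \(2n\) signals and a price in \([0,1]\). This set is compact. Let \(\M'=\M(\K)\) have payments \(t'\) and rents \(U'\leq U\), and put \(G'=\bar u+U'\) and \(D=U-U'\).

Consider a harmless item that distinguishes states \(i\) and \(j\) without error, with a net payoff vector \(z\). Pool its signals according to the action taken and whether the signal can occur in state \(i\). If the price is at most one, the result is in \(\K\) and has the same price and vector. If the price exceeds one, then \(z\leq0\). In both cases \(z\cdot\theta\leq G'(\theta)\) for all \(\theta\). Step~1 now has two consequences. First,
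\begin{equation}
  (z\wedge c)\cdot\theta\leq G'(\theta)
  \quad\text{for all }\theta\text{, if }z\in Z\text{ has second-largest coordinate }c .
  \label{eq:truncate}
\end{equation}
Second, if type \(\theta\) uses \(z'\) in \(\M'\), then
\begin{equation}
  t'(\theta)=1-\max_iz'_i .
  \label{eq:top-price}
\end{equation}
This is clear for the outside option. For any other item, upgrading with \(c=\max_iz'_i>0\) gives a favorite item of \(\theta\) with price \(1-c\), and \eqref{eq:price} gives the reverse inequality.

\emph{Step 3: where rents fall.}
Let \(C_i\) be the open set of vectors whose \(i\)th coordinate is strictly the largest. By \eqref{eq:truncate}, if \(z\in Z\) and \(z\cdot\theta>G'(\theta)\), then \(z\in C_i\) for some \(i\) with \(\theta_i>0\). For fixed \(\theta\), the set of such \(z\) is convex, so it lies in a single \(C_i\). Hence the relatively open sets
\[
  O_i=\{\theta\in\Theta:z\cdot\theta>G'(\theta)\text{ for some }z\in Z\cap C_i\}
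\]
partition \(\{D>0\}\), and \(O_i\) does not meet the face \(\theta_i=0\). Let \(D_i\) equal \(D\) on \(O_i\) and zero elsewhere. It is Lipschitz, because \(D\) vanishes on the relative boundary of \(O_i\).

\emph{Step 4: comparing profits.}
Let \(\theta\) be an interior point at which \(\bar u+U\) and \(G'\) are differentiable, and let it use \(z\) in \(\M\) and \(z'\) in \(\M'\). By \eqref{eq:support},
\[
  z_i-z'_i=D(\theta)+(e_i-\theta)\cdot\nabla D(\theta)\qquad\text{for all }i .
\]
If \(D(\theta)=0\), then \(\theta\) minimizes \(D\), so \(z=z'\) and \(t'(\theta)\geq t(\theta)\) by \eqref{eq:price} and \eqref{eq:top-price}. If \(\theta\in O_i\), Step~3 puts the segment \((z',z]\) in \(C_i\). Thus \(z'_i\) is a largest coordinate of \(z'\), and \(t'(\theta)-t(\theta)\geq z_i-z'_i\). Therefore
\[
  \Pi(\M';\tau)-\Pi(\M;\tau)=\E\bigl[\delta(t'-t)+\tau D\bigr]
  \geq\sum_i\int_\Theta\bigl[D_i+\delta(e_i-\theta)\cdot\nabla D_i\bigr]f\,d\theta .
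\]
Substitute \(\theta=(1-r)e_i+ry\) with \(y_i=0\), so that \(d\theta=r^{n-2}dr\,dy\). The inner integral is
\[
  \int_0^1(D_i-\delta r\,\partial_rD_i)\rho_{i,y}\,dr=\int_0^1D_i\,d\Phi_{i,y}.
\]
Here we integrate by parts. The function \(r\rho_{i,y}\) has bounded variation by regularity and vanishes at \(r=0\), while \(D_i\) vanishes at \(r=1\). If \(D\) were not identically zero, regularity would make \(\M'\) strictly more profitable than \(\M\). Thus \(U'=U\) and \(t'\geq t\) almost everywhere. Optimality of \(\M\) forces \(t'=t\) almost everywhere.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:walls}}]
The wall spans the hyperplane orthogonal to \(u_b-u_a\). A linear function that has one sign on the wall and vanishes at \(y\) vanishes on the whole wall, so it is a multiple of \(u_b-u_a\). If \(y_i=0\), then \(u_b-u_a\) is a multiple of \(e_i\) and one action weakly dominates the other. If a third action is optimal at \(y\), then three payoff vectors are collinear and the middle one is uniquely best in no state. Both cases contradict Assumption~\ref{ass:hedging}.

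A net payoff vector \(z\) of a rent-free item satisfies \(z\cdot\theta\leq\max_cu_c\cdot\theta\) on \(\R^n_+\). Equality at the interior point \(y\) makes \(z\) a subgradient of this maximum at \(y\), so \(z\in[u_a,u_b]\). The bound on \(t\) is the definition of \(T_{ab}\).

In that definition we may use pooled items and the obedient rule. The item is rent-free if and only if, for each of the finitely many rules, the net payoff is at most \(\bar u\) at every vertex of every \(\Theta_c\). These constraints are linear in the garbling probabilities and \(t\). The feasible pairs \((\lambda,t)\) thus form a compact convex polygon. It contains every \((\lambda,0)\), by recommending \(b\) with probability \(\lambda\) and \(a\) otherwise. So \(T_{ab}\) is attained, nonnegative, concave, and piecewise linear. Finally, \(t\leq\bar u(e_i)-z_i\), applied to a state in which \(a\) or \(b\) is best, gives \(T_{ab}(0)=T_{ab}(1)=0\).
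\end{proof}

\paragraph{\emph{Coordinates}}
For each action \(a\), fix a state \(i(a)\) in which it is best. Up to null sets, \(\Theta_a\) is the disjoint union of the cones with apex \(e_{i(a)}\) over the facets of \(\Theta_a\) that do not contain this vertex. These are its walls and possibly one \emph{outer facet}, contained in \(\{\theta_{i(a)}=0\}\). The matching model has no outer facets.

For a wall \(\Gamma_{ab}\), put \(d_a=(u_a-u_b)\cdot e_{i(a)}\) and \(d_b=(u_b-u_a)\cdot e_{i(b)}\), both in \((0,1]\). The two cones over the wall are parameterized by \(y\in\Gamma_{ab}\) and \(x\in[-d_a,d_b]\) through
\begin{equation}
  \theta(y,x)=
  \begin{cases}
    (1-s)y+se_{i(a)},\quad s=-x/d_a,&x\leq0,\\
    (1-s)y+se_{i(b)},\quad s=x/d_b,&x\geq0 .
  \end{cases}
  \label{eq:coordinates}
\end{equation}
Then \((u_b-u_a)\cdot\theta=x\), \(\bar u(\theta)=u_a\cdot\theta+x^+\), and \(d\theta=(1-s)^{n-2}dx\,dy\). In the matching model, \(s=|x|=g(\theta)\).

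\begin{lemma}[Vanishing rents]
\label{lem:vanish}
Let \(\tau_m\uparrow1\) and \(\delta_m=1-\tau_m\). Let \(\M_m\) be feasible menus with payments \(t_m\), rents \(U_m\), and \(\Pi(\M_m;\tau_m)\geq0\). Then \(U_m\to0\) uniformly. Moreover, take a ray from \(y\) as in Lemma~\ref{lem:ray}, and suppose \(\limsup_mt_m(\theta^m)\leq c\) whenever \(\theta^m\to y\). Then
\[
  \limsup_m\ \delta_m^{-2}\int_0^1\bigl(\delta_mt_m(\theta_s)-\tau_mU_m(\theta_s)\bigr)^+f(\theta_s)\,ds\leq\frac{cf(y)}2 .
\]
\end{lemma}

\begin{proof}
We have \(\tau_m\E[U_m]\leq\delta_m\). The functions \(U_m\) are nonnegative and \(2\)-Lipschitz, and \(F\) has full support, so they tend to zero uniformly. Choose \(\varepsilon_m\to0\), positive, with \(U_m(y)\leq\varepsilon_m^2\). For \(s\leq\varepsilon_m\), prices are at most \(c+o(1)\) and \(f(\theta_s)=f(y)+o(1)\), uniformly in \(s\). For almost every \(s\geq\varepsilon_m\), prices are at most \(\varepsilon_m\) by \eqref{eq:ray-price}. Apply \eqref{eq:ray-profit} to each interval.
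\end{proof}

By \eqref{eq:ray-profit} with \(c=1\), the normalized integral in Lemma~\ref{lem:vanish} is at most \(\max f/(2\tau_m)\) on every ray. Fatou's lemma therefore lets us integrate raywise upper limits over \(y\), as we do below.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:intense}}]
For a wall \(\Gamma_{ab}\), write \(T=T_{ab}\) and define
\[
  \psi(\xi)=\psi_{ab}(\xi)=\max_{\lambda\in[0,1]}\bigl\{T(\lambda)+\lambda\xi\bigr\}-\xi^+ .
\]
Since \(T'\) is nonincreasing with integral zero, \(\psi(\xi)\) equals \(\int_0^1(T'+\xi)^+d\lambda\) for \(\xi\leq0\) and \(\int_0^1(-T'-\xi)^+d\lambda\) for \(\xi\geq0\). So \(\psi\) is nonnegative, piecewise linear, and compactly supported, and
\begin{equation}
  \int_\R-\xi\psi'(\xi)\,d\xi=\int_\R\psi(\xi)\,d\xi=\frac12\int_0^1T'(\lambda)^2d\lambda .
  \label{eq:psi}
\end{equation}

\emph{Upper bound.}
Let \(\M_m\) be optimal at \(\tau_m\uparrow1\), with pooled items. By Lemma~\ref{lem:vanish}, \(U_m\to0\) uniformly. Hence, if \(\theta^m\to y\), every limit point of the items and vectors used by \(\theta^m\) is a rent-free item \((E,t)\) with a net payoff vector \(z\) satisfying \(z\cdot y=\bar u(y)\).

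Suppose \(y\) is in the relative interior of an outer facet of \(\Theta_a\). The function \((z-u_a)\cdot\theta\) is nonpositive on this facet and zero at \(y\), so \(z_l=u_a(l)\) for all \(l\neq i(a)\). By Assumption~\ref{ass:hedging}, \(a\) is best in one of these states \(l\), and so \(t\leq\bar u(e_l)-z_l=0\). Lemma~\ref{lem:vanish} with \(c=0\) shows that the cones over outer facets contribute at most \(o(\delta_m^2)\) to profit.

Now fix \(y\) in the relative interior of \(\Gamma_{ab}\), and use \eqref{eq:coordinates}. Let \(\rho(x)=(1-s)^{n-2}f(\theta(y,x))\), and put
\[
  p_m(\xi)=t_m\bigl(\theta(y,\delta_m\xi)\bigr),\qquad
  v_m(\xi)=U_m\bigl(\theta(y,\delta_m\xi)\bigr)/\delta_m .
\]
The functions \(v_m\) are uniformly Lipschitz. The profit on the two rays from \(y\), divided by \(\delta_m^2\), is
\[
  P_m=\int_{-d_a/\delta_m}^{d_b/\delta_m}\bigl(p_m(\xi)-\tau_mv_m(\xi)\bigr)\rho(\delta_m\xi)\,d\xi .
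\]
By \eqref{eq:psi}, it suffices to show that \(\limsup_mP_m\leq f(y)\int_\R\psi\). Along any subsequence with \(v_m(0)\to\infty\), the integrand tends to \(-\infty\) uniformly on \([-1,1]\), while the integral of its positive part stays bounded. Then \(P_m\to-\infty\). We may therefore assume \(v_m(0)\leq B\) for a constant \(B\).

Fix \(K>0\). For \(|\xi|\geq K\) we have \(s\geq\delta_mK\), so \(p_m\leq B/K\) almost everywhere by \eqref{eq:ray-price}. By \eqref{eq:ray-profit}, this range contributes at most \(B\max f/(\tau_mK)\) to \(P_m\). The range \([-K,K]\) contributes
\[
  f(y)\int_{-K}^K(p_m-v_m)\,d\xi+o(1)\leq f(y)\int_{-K}^K(p_m+\xi v_m')\,d\xi+o(1),
\]
by integration by parts and \(v_m\geq0\).

Take \(\xi\neq0\) at which all \(v_m\) with \(m\) large are differentiable, and let \(z^m\) be the vector used by \(\theta(y,\delta_m\xi)\). By \eqref{eq:support},
\[
  v_m'(\xi)=
  \begin{cases}
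    -(z^m-u_a)\cdot(e_{i(a)}-y)/d_a,&\xi<0,\\
    (z^m-u_b)\cdot(e_{i(b)}-y)/d_b,&\xi>0 .
  \end{cases}
\]
By Lemma~\ref{lem:walls}, every subsequence has a further subsequence along which \(z^m\to u_a+\lambda(u_b-u_a)\) and \(\lim p_m(\xi)\leq T(\lambda)\) for some \(\lambda\). Along it, \(\xi v_m'(\xi)\to\lambda\xi-\xi^+\). Thus \(\limsup_m(p_m+\xi v_m')\leq\psi\) almost everywhere. These integrands are uniformly bounded on \([-K,K]\), so Fatou's lemma gives
\[
  \limsup_mP_m\leq f(y)\int_\R\psi+\frac{B\max f}{K}.
\]
Letting \(K\to\infty\) proves the upper bound.

\emph{Lower bound.}
An experiment selected at a kink \(\lambda\) has \(\overline V(E)=T(\lambda)\), because it is rent-free at that price and types on the wall are willing to pay it. In \(\M^{\mathrm c}_\tau\), the buyer has finitely many options, each an experiment together with a rule. The outside option is included, with \(\overline V=0\). If \(z\) denotes the net payoff vector of an option at the price \(\overline V(E)\), then type \(\theta\) and the seller respectively obtain
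\[
  z\cdot\theta-\bar u(\theta)+\delta\overline V(E)
  \qquad\text{and}\qquad
  \tau\bigl(\bar u(\theta)-z\cdot\theta\bigr)\geq0 .
\]
Fix \(y\) in the relative interior of \(\Gamma_{ab}\) and \(\xi\neq0\) at which \(\psi\) is differentiable, and consider type \(\theta(y,\delta\xi)\). For small \(\delta\), options with \(z\cdot y<\bar u(y)\) give it negative rent. By Lemma~\ref{lem:walls}, every other option has \(z=u_a+\lambda(u_b-u_a)\) and gives rent
\[
  \delta\bigl(\overline V(E)+\lambda\xi-\xi^+\bigr)\leq\delta\bigl(T(\lambda)+\lambda\xi-\xi^+\bigr)\leq\delta\psi(\xi).
\]
The maximum defining \(\psi(\xi)\) is attained at a kink or an endpoint, so a selected experiment or the outside option delivers \(\delta\psi(\xi)\). The chosen \(\lambda\) is therefore a maximizer. Hence \(\xi\psi'(\xi)=\lambda\xi-\xi^+\), and the seller earns \(-\tau\delta\xi\psi'(\xi)\) from this type. Since every type yields nonnegative profit, Fatou's lemma in \((y,\xi)\) gives
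\[
  \liminf_{\tau\uparrow1}\delta^{-2}\Pi(\M^{\mathrm c}_\tau;\tau)\geq\sum_{\Gamma_{ab}}w_{ab}\int_\R-\xi\psi_{ab}'(\xi)\,d\xi .
\]
By \eqref{eq:psi}, this matches the upper bound.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:full}}]
Take any sequence \(\tau\uparrow1\) and prices \(1-1/n-h\) that earn positive profit. The rent of the uniform belief is \(h>0\), so \(h\to0\) by Lemma~\ref{lem:vanish}. The purchasers form the set \(S=\{\theta:\max_i\theta_i\leq1/n+h\}\). It lies within distance \(O(h)\) of the uniform belief, where \(f\) is positive. Shrinking \(S\) by one half toward that belief gives a subset on which \(U\geq h/2\). Hence \(\E[U]\geq chF(S)\) for some constant \(c>0\) and all small \(h\). Positive profit requires \(\tau\E[U]\leq\delta F(S)\), so \(h=O(\delta)\). Profit is then at most \(\delta F(S)=O(\delta^n)\). The second claim follows from \eqref{eq:matching}.
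\end{proof}

\paragraph{\emph{Limits of experiments}}
The number of signals may grow along a sequence of experiments, so we use the standard measures of \citet{blackwell}. Given an experiment, place mass \(\sum_i\sigma(s\mid i)\) on the normalization \(p\in\Theta\) of each nonzero vector \((\sigma(s\mid i))_i\). The resulting measure \(\mu\) satisfies \(\int p_i\,d\mu=1\) for all \(i\). We call any measure on \(\Theta\) with this property \emph{standard}, and define
\[
  W_\mu(v)=\int\max_iv_ip_i\,d\mu(p)\quad(v\in\R^n_+),
  \qquad V_\mu(\theta)=W_\mu(\theta)-\max_i\theta_i .
\]
In the matching model, \(V_\mu\) is the value of the experiment. Standard measures have mass \(n\) and form a weakly compact set. The functions \(V_\mu\) are uniformly Lipschitz, so weak convergence implies their uniform convergence on \(\Theta\).

\begin{lemma}[Rent-free items induce random cuts]
\label{lem:cut}
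Let \(\mu\) be standard, \(t\geq0\), and \(V_\mu\leq t\) on \(\Theta\). Say that \((\mu,t)\) serves \(\{i,j\}\) if \(V_\mu=t\) at some point of the relative interior of \(\Gamma_{ij}\). There is a random set \(A\subseteq[n]\) that splits each served pair with probability at least \(2t\).
\end{lemma}

\begin{proof}
We may assume that some pair is served. The function \(V_\mu\) is convex on each wall, so it equals \(t\) on the whole wall of a served pair. By homogeneity,
\begin{equation}
  W_\mu(v)\leq t\sum_lv_l+\max_lv_l\qquad(v\in\R^n_+),
  \label{eq:homogeneous}
\end{equation}
with equality at \(v=\one+r(e_i+e_j)\) for every served pair and every \(r\geq0\).

For nonempty \(B\subseteq[n]\), let \(\omega(B)\) be the \(\mu\)-integral of \(\max_lp_l\) over those \(p\) whose set of largest coordinates is \(B\). Then \(\sum_B\omega(B)=W_\mu(\one)=nt+1\), and \(\sum_{B\ni l}\omega(B)\leq\int p_l\,d\mu=1\) for each \(l\). By dominated convergence, the one-sided derivative of \(W_\mu\) at \(\one\) in direction \(h\) is
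\[
  \sum_B\omega(B)\max_{l\in B}h_l .
\]
With \(h=-e_l\), inequality \eqref{eq:homogeneous} gives \(\omega(\{l\})\geq t\). Subtracting \(t\) from the mass of every singleton therefore leaves a probability distribution. Let \(A\) have this distribution. Then \(\Pr(l\in A)\leq1-t\) for each \(l\).

For a served pair, the direction \(h=e_i+e_j\) shows that the sets meeting \(\{i,j\}\) have \(\omega\)-mass \(2t+1\). So \(A\) meets \(\{i,j\}\) almost surely, and it splits the pair with probability \(\Pr(i\notin A)+\Pr(j\notin A)\geq2t\).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:size}}]
Take a partition attaining \(\cut(2^k)\) and label its blocks by distinct binary strings of length \(k\). Let \(A_\ell\) be the union of the blocks whose \(\ell\)th digit is one. Offer \(E_{A_\ell}\) at price \(\tau/2\) whenever \(A_\ell\) is nonempty and proper. By \eqref{eq:split}, no type yields a loss. If \(i\) and \(j\) lie in different blocks, \(y\in\Gamma_{ij}\), and \(|x|<\delta\), then type \(\theta(y,x)\) buys an experiment of value \((1-|x|)/2\) and yields profit \(\tau|x|/2\). The pair thus contributes at least
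\begin{equation}
  \int_{\Gamma_{ij}}\int_{-\delta}^\delta\frac{\tau|x|}2(1-|x|)^{n-2}f\bigl(\theta(y,x)\bigr)\,dx\,dy
  =\Bigl(\frac{w_{ij}}2+o(1)\Bigr)\delta^2 .
  \label{eq:pair}
\end{equation}
This proves the lower bound.

Conversely, take \(\tau_m\uparrow1\) and feasible menus \(\M_m\) with nonnegative profit and \(k\) items, adding copies of the outside option if needed. We may assume that \(\delta_m^{-2}\Pi(\M_m;\tau_m)\) converges, and that the standard measure and price of the \(\ell\)th item converge to \((\mu_\ell,t_\ell)\) for each \(\ell\leq k\). Since \(U_m\to0\), we have \(V_{\mu_\ell}\leq t_\ell\). Let \(c_{ij}\) be the highest price among the limit items that serve \(\{i,j\}\), or zero if there is none.

Let \(\theta^m\to y\), with \(y\) in the relative interior of \(\Gamma_{ij}\). If \(\theta^m\) buys the \(\ell\)th item infinitely often, then \(V_{\mu_\ell}(y)\geq t_\ell\), so that item serves \(\{i,j\}\). Hence \(\limsup_mt_m(\theta^m)\leq c_{ij}\). Applying Lemma~\ref{lem:vanish} to the two rays from each such \(y\) gives
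\[
  \lim_m\delta_m^{-2}\Pi(\M_m;\tau_m)\leq\sum_{i<j}w_{ij}c_{ij}.
\]
Draw a set \(A_\ell\) from Lemma~\ref{lem:cut} for each limit item. These \(k\) sets generate a partition with at most \(2^k\) blocks, which puts \(i\) and \(j\) in different blocks with probability at least \(2c_{ij}\). Taking expectations yields \(\sum_{i<j}2c_{ij}w_{ij}\leq\cut(2^k)\).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rate}}]
\emph{Part (i).}
Put \(L=n+\Lambda\) and \(\kappa=L\delta\). The digit menu has nonnegative profit, so we may assume \(\kappa<1/90\). Summing the left side of \eqref{eq:pair} over all pairs gives
\begin{equation}
  \Pi(\M^{\mathrm d}_\tau;\tau)\geq\frac{w\delta^2}2(1-\delta)^{n-1}e^{-\Lambda\delta}\geq\frac{w\delta^2}2(1-\kappa).
  \label{eq:rate-lower}
\end{equation}

Now fix any feasible menu \(\M\). Let \(\nu\) be the measure \(f(y)\,dy\) on the walls, whose total mass is \(w\). On a ray from a wall point \(y\), put \(\rho(s)=(1-s)^{n-2}f(\theta_s)\). Then \(((1-s)\rho)'\leq\Lambda\rho\). By \eqref{eq:ray-price} and integration by parts,
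\[
  \int_0^1(\delta t-\tau v)\rho\,ds
  \leq\int_0^1\bigl(-v-\delta(1-s)v'\bigr)\rho\,ds
  \leq\delta U(y)f(y)-(1-\Lambda\delta)\int_0^1v\rho\,ds .
\]
Each wall point has two rays, so
\begin{equation}
  \Pi(\M;\tau)\leq2\delta\int U\,d\nu-(1-\Lambda\delta)\E[U].
  \label{eq:wall-bound}
\end{equation}

For \(y\in\Gamma_{ij}\), let \(\eta(y)=2(y_i-\max_{l\neq i,j}y_l)\), with an empty maximum equal to zero. For \(0<x<\eta(y)\), the beliefs \(y^\pm=y\pm\frac x2(e_i-e_j)\) have \(i\) and \(j\) as their two most likely states. They cover \(\Theta\) once, up to a null set, with \(d\theta=dx\,dy\). Since \(\bar u+U\) is convex and \(\bar u(y^\pm)=\bar u(y)+x/2\), we have \(U(y^+)+U(y^-)\geq2(U(y)-x/2)^+\). Hence
\[
  \E[U]\geq2\int\!\!\int_0^{\eta(y)}e^{-\Lambda x/2}\bigl(U(y)-x/2\bigr)^+dx\,d\nu(y).
\]
Put \(\beta=1-3\kappa\) and \(\gamma=\delta/\beta\). Then \(3\gamma\leq4\delta\), so \((1-\Lambda\delta)e^{-\Lambda x/2}\geq\beta\) for \(x\leq3\gamma\). Thus \eqref{eq:wall-bound} gives
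\[
  \Pi(\M;\tau)\leq2\beta\int H\,d\nu,
  \qquad
  H(y)=\gamma U(y)-\int_0^{\min\{\eta(y),3\gamma\}}\bigl(U(y)-x/2\bigr)^+dx .
\]
Where \(\eta\geq3\gamma\), dividing the integral at \(x=\gamma\) shows that
\begin{equation}
  H\leq\gamma^2/4-2\gamma(U-\gamma)^+ .
  \label{eq:far}
\end{equation}

For the remaining wall points, define \(R(y)=(1-3\gamma)y+3\gamma(e_i+e_j)/2\) on \(\Gamma_{ij}\). This map sends the wall into its subset \(\{\eta\geq3\gamma\}\), has Jacobian \((1-3\gamma)^{n-2}\), and moves points by at most \(3\gamma\). For every measurable \(\varphi\geq0\), therefore,
\begin{equation}
  \int_{\{\eta\geq3\gamma\}}\varphi\,d\nu\geq(1-3L\gamma)\int\varphi\circ R\,d\nu .
  \label{eq:contract}
\end{equation}
Taking \(\varphi=1\) gives \(\nu(\eta<3\gamma)\leq3L\gamma w\). Since \(U\) is \(2\)-Lipschitz, on \(\{\eta<3\gamma\}\) we have
\[
  H\leq\gamma U\leq\gamma(U\circ R-\gamma)^++7\gamma^2 .
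\]
Now \(3L\gamma\leq1/2\). By \eqref{eq:contract} with \(\varphi=(U-\gamma)^+\), the integral of the first term on the right is offset by that of the negative term in \eqref{eq:far}. It follows that
\[
  \Pi(\M;\tau)\leq2\beta w\Bigl(\frac{\gamma^2}4+21L\gamma^3\Bigr)
  =\frac{w\delta^2}2\cdot\frac{1+81\kappa}{(1-3\kappa)^2}.
\]
With \eqref{eq:rate-lower}, the digit menu earns a share of at least \((1-\kappa)(1-3\kappa)^2/(1+81\kappa)\geq1-90\kappa\).

\emph{Part (ii).}
For each partition of the states into three blocks, add to the digit menu the experiment that reveals the state with probability \(2/3\) and the block otherwise, at price \(2\tau/3\). Let \(g'\geq g\) be the gap between the largest and third-largest coordinates of \(\theta\). The buyer's best new item has value \((2-g-g')/3\). It leaves rent \((2\delta-g-g')/3\) and earns \(\tau(g+g')/3\). The best old item leaves rent \((\delta-g)/2\) and earns \(\tau g/2\). Every type that switches to a new item therefore raises profit by at least \(\tau g'/6\), and every type with \(g'<\delta/2\) switches.

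Near an interior belief with exactly three largest coordinates, \(f\) is bounded away from zero, and the set \(\{\delta/4<g'<\delta/2\}\) has volume of order \(\delta^2\). The enlarged menu thus gains at least a constant multiple of \(\delta^3\) for small \(\delta\). The claim follows from \eqref{eq:matching}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armstrong(1996)]{armstrong}
M.~Armstrong. Multiproduct nonlinear pricing. \emph{Econometrica}, 64(1):51--75, 1996.

\bibitem[Bergemann et~al.(2018)]{bbs}
D.~Bergemann, A.~Bonatti, and A.~Smolin. The design and price of information. \emph{American Economic Review}, 108(1):1--48, 2018.

\bibitem[Bergemann et~al.(2022)]{bcvz}
D.~Bergemann, Y.~Cai, G.~Velegkas, and M.~Zhao. Is selling complete information (approximately) optimal? In \emph{ACM Conference on Economics and Computation}, 2022. arXiv:2202.09013.

\bibitem[Blackwell(1951)]{blackwell}
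D.~Blackwell. Comparison of experiments. In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, pages 93--102, 1951.

\bibitem[Bonatti et~al.(2024)]{bdhn}
A.~Bonatti, M.~Dahleh, T.~Horel, and A.~Nouripour. Selling information in competitive environments. \emph{Journal of Economic Theory}, 216, 2024. arXiv:2202.08780.

\bibitem[Cai and Velegkas(2021)]{cv}
Y.~Cai and G.~Velegkas. How to sell information optimally: An algorithmic study. In \emph{Innovations in Theoretical Computer Science}, 2021. arXiv:2011.14570.

\bibitem[Falconer et~al.(2025)]{falconer}
T.~Falconer, A.~Ratha, J.~Kazempour, P.~Pinson, and M.~Kamgarpour. Selling information to a competitor. arXiv:2505.00405, 2025.

\bibitem[Harary et~al.(1977)]{hhm}
F.~Harary, D.~Hsu, and Z.~Miller. The biparticity of a graph. \emph{Journal of Graph Theory}, 1(2):131--133, 1977.

\bibitem[Huang et~al.(2026)]{hzz}
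J.~Huang, W.~Zhao, and R.~Zhong. Selling training data. arXiv:2611.29971, 2026.

\bibitem[Kuwahara et~al.(2026)]{ksy}
K.~Kuwahara, K.~Shimizu, and A.~Yago. When is posted pricing optimal for selling information? arXiv:2612.03040, 2026.

\bibitem[Kuwahara and Sugano(2026)]{ks}
K.~Kuwahara and T.~Sugano. Selling information with social learning. arXiv:2612.12506, 2026.

\bibitem[Pavlov(2011)]{pavlov}
G.~Pavlov. A property of solutions to linear monopoly problems. \emph{The B.E. Journal of Theoretical Economics}, 11(1), 2011.

\bibitem[Rochet(1987)]{rochet}
J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16(2):191--200, 1987.

\end{thebibliography}

\end{document}
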